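# Minimax Regret for Cooperative Reinforcement Learning with Hidden and Changing Agent Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ agents, each playing $T$ episodes of length $H$, in $d$-dimensional linear MDPs whose rewards and transitions differ by additive agent-specific terms. When these terms are linear in known, fixed contexts of dimension $k$ and rank $\chi$, Dubey and Pentland (2021) bound the group regret by $\widetilde O((d+k)H^2\sqrt{(d+\chi)MT})$. We obtain regret $\widetilde O(d\sqrt{H^3MT}+dH^2M+d^3H^3)$ with $\widetilde O(dH)$ rounds of communication. Our contexts are never observed, have unrestricted dimension, and may be replaced by an adversary after every second episode. The leading term nevertheless matches the lower bound for identical MDPs. This algorithm is not computationally efficient. For hidden contexts that stay fixed, we also give a polynomial-time algorithm with regret $\widetilde O(d^{3/2}H^2\sqrt{MT}+d^3H^3M)$.

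## 1 Introduction

Agents that solve similar decision problems can learn faster by sharing experience. In federated applications their environments are seldom identical, and the differences are seldom recorded. Pooling data is then unsafe. An agent's circumstances affect both the states it visits and the outcomes it sees, so a pooled regression can attribute to a state what is really due to the agent.

Dubey and Pentland (2021) studied this problem in parallel linear MDPs. For identical MDPs their group regret is $\widetilde O(d^{3/2}H^2\sqrt{MT})$, which Liang et al. (2026) match and report as the best known cooperative rate. For large heterogeneity, their Theorem 3 gives each agent a known context $\kappa(m)\in\mathbb R^k$ that enters rewards and transitions additively. The regret becomes
$$\widetilde O\big((d+k)H^2\sqrt{(d+\chi)MT}\big).$$
They observe that this bound shows a benefit from cooperation only when $k=o(\sqrt M)$, and they leave open whether the side information can be avoided. We ask: *what does additive heterogeneity cost when nothing about it is observed?*

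**Contributions.** We show that it costs nothing in the leading term. Our main result, Theorem 2, gives regret
$$\widetilde O\big(d\sqrt{H^3MT}+dH^2M+d^3H^3\big).$$
It improves the earlier theorem in four ways.

1. The contexts are hidden, and $k$ and $\chi$ disappear from the bound.
2. A context needs to last for only two episodes. The group may face $MT/2$ different MDPs, chosen adaptively, with no bound on their total variation over time.
3. The leading term is minimax optimal up to logarithms. Even for identical MDPs, it is smaller than the earlier rate by a factor $\sqrt{dH}$.
4. The number of communication rounds is $\widetilde O(dH)$, with no polynomial dependence on $M$.

A context cannot be estimated from two episodes, so an agent never learns the values or conditional variances of its current MDP. Our algorithm uses only differences between two trajectories and suboptimality gaps. It enumerates a net of value functions, which takes exponential time. As a warm up, Theorem 1 removes $k$, $\chi$ and the side information in polynomial time when contexts are fixed. Both theorems allow any fixed sequence of initial states, as well as adaptive choices made with a short delay.

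## 2 Related Work

**Parallel and Federated Reinforcement Learning.** The closest work is Dubey and Pentland (2021), whose model and communication measure we use. Later papers add asynchronous communication (Min et al., 2023), randomized exploration (Hsu et al., 2024), and compressed messages with $\widetilde O(dM+dH)$ rounds (Liang et al., 2026). All have leading regret $d^{3/2}H^2\sqrt{MT}$. The last two treat heterogeneity as misspecification, which adds a term linear in $MT$. Woo et al. (2026) allow arbitrary reward heterogeneity in tabular MDPs with common transitions.

**Reinforcement Learning with Function Approximation.** Our warm up builds on LSVI-UCB (Jin et al., 2020). For one agent and $K$ episodes, the minimax rate is $d\sqrt{H^3K}$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023; Zhao et al., 2026). The algorithms in these papers weight samples by estimated conditional variances, which are unavailable here. We borrow the following ideas:

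- confidence sets over linear value functions (Zanette et al., 2020);
- splitting the noise around the optimal value function (Azar et al., 2017; He et al., 2023);
- inverse-uncertainty weights (He et al., 2022; Zhou and Gu, 2022);
- confidence radii computed from empirical residuals (Zhao et al., 2023).

Our synchronization rule adapts online leverage-score sampling (Cohen et al., 2016), which Kong et al. (2021) used for rare policy switching.

**Learning with Additive Confounders.** Differencing out fixed effects is classical in panel data (Anderson and Hsiao, 1981), as is the bias that arises when regressors depend on past noise (Nickell, 1981). Semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018) tolerate a new reward offset in every round by randomizing the action. That identifies differences between actions at one state. Planning also requires differences between states, whose distribution here depends on the confounder.

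**Posterior Sampling.** Our exploration rule is related to Feel-Good Thompson sampling (Zhang, 2022; Dann et al., 2021). Using two independent samples with a relative optimism term is an idea of Li et al. (2024) for dueling bandits. We take that term to be the sum of gaps along a trajectory and update it by Hedge (Freund and Schapire, 1997).

**Notation.** We write $\|x\|_A=\sqrt{x^\top Ax}$ and $\operatorname{sp}(f)=\sup f-\inf f$. The symbol $\lesssim$ hides absolute constants. For a failure probability $\delta\in(0,1)$, put $\iota=\log(20dHMT/\delta)$. The notation $\widetilde O$ hides powers of $\iota$.

## 3 Cooperative Learning in Parallel MDPs

### 3.1 Parallel Markov Decision Processes

The state space $\mathcal S$ is measurable and the action set $\mathcal A$ is finite. The agents know a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$.

**Definition 1 (Linear MDP with hidden contexts).** For each $h\in[H]$, fix an unknown $\theta_h\in\mathbb R^d$ and an unknown vector $\mu_h$ of $d$ signed measures. Assume $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\sup|f|$ for bounded measurable $f$. A *context* is a sequence $c=(\alpha_h,\nu_h)_{h\in[H]}$ of real numbers and signed measures for which
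$$r^c_h(x,a)=\phi(x,a)^\top\theta_h+\alpha_h,\qquad \mathbb P^c_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h(\cdot)+\nu_h(\cdot)$$
are a reward function with values in $[0,1]$ and a transition kernel.

The condition on $\mu_h$ is the usual meaning of the normalization $\|\mu_h(\mathcal S)\|\le\sqrt d$.

In episode $t$, agent $m$ has context $c^t_m$ and initial state $x^t_{m,1}$. It plays a policy $\pi^t_m$ and observes only its own states, actions and rewards. Different agents have independent transition noise. With $V^{\pi,c}$ and $V^{\star,c}$ the value functions in context $c$, the group regret is
$$\mathfrak R(T)=\sum_{m=1}^M\sum_{t=1}^T\Big[V_1^{\star,c^t_m}(x^t_{m,1})-V_1^{\pi^t_m,c^t_m}(x^t_{m,1})\Big].$$
In a *round of communication*, all agents exchange their trajectories through a server. Any agent can request a round.

The heterogeneous model of Dubey and Pentland (2021, Definition 2) is the case where $c^t_m$ is a fixed linear function of the known vector $\kappa(m)$. Their homogeneous model is the case $c^t_m=0$.

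### 3.2 Cooperative Estimation from Differences

For bounded $f$, let $\mathcal T_hf=\theta_h+\int f\,d\mu_h$ and $b^c_h(f)=\alpha_h+\int f\,d\nu_h$. Then
$$(r^c_h+\mathbb P^c_hf)(x,a)=\phi(x,a)^\top\mathcal T_hf+b^c_h(f).\tag{1}$$
The last term does not depend on $(x,a)$. It cancels when we subtract two observations made in the same context.

**Proposition 1.** Let $\mathcal B=\{w\in\mathbb R^d:\|w\|\le H\sqrt d,\ \operatorname{sp}(\phi^\top w)\le H\}$. There is $w^\star\in\mathcal B^H$ such that $Q^{\star,c}_h-\phi^\top w^\star_h$ is a constant function for every context $c$ and step $h$.

Both of our algorithms communicate by the following rule. Time is divided into *periods*. In each period, each agent forms a positive semidefinite *increment* $Z_h$ for every step $h$. Let $\bar\Lambda_h$ be the identity plus all step-$h$ increments up to the latest round. The agent computes the *scores* $s_h=\operatorname{tr}(\bar\Lambda_h^{-1}Z_h)$. At the end of the period it requests a round with probability
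$$1-\exp\Big(-\sum_hs_h\Big).\tag{2}$$
A period is *quiet* if no agent makes a request. The rounds divide time into *epochs*, and $s_{e,h}$ denotes the total step-$h$ score of all agents in epoch $e$.

**Lemma 1 (Communication Complexity).** Suppose that, for each $h$, the identity plus all step-$h$ increments has log-determinant at most $2d\iota$. Then (a) below always holds, and (b) and (c) hold with probability at least $1-\delta/10$.

- (a) $\sum_e\min\{1,s_{e,h}\}\le3d\iota$ for every $h$.
- (b) In every epoch, the scores of the quiet periods, summed over agents and steps, total at most $\iota$.
- (c) There are at most $24dH\iota$ rounds.

### 3.3 Warm Up: Fixed Hidden Contexts

**Assumption 1.** Each agent has a fixed context $c_m$. The environment chooses the initial states of episode $t$ before episode $t-1$ begins.

Let $\phi^t_{m,h}$ be the feature observed by agent $m$ at step $h$ of episode $t$. Put $z^t_{m,h}=\phi^t_{m,h}-\phi^{t-1}_{m,h}$, with $z^1_{m,h}=0$. We regress differences of targets on these differences of features. To keep the noise centered, the policy in episode $t$ ignores episode $t-1$.

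**Algorithm 1 (Differenced LSVI).** A period is one episode, and the increments are $z^t_{m,h}z^{t\top}_{m,h}$. Episodes 1 and 2 use a fixed policy. In episode $t\ge3$, let $t_0$ be the last episode at most $t-2$ that was followed by a round, or $0$ if there is none. Agent $m$ sets $V_{H+1}=0$ and does the following for $h=H,\dots,1$.

1. Form the targets $Y^j_n=r^j_{n,h}+V_{h+1}(x^j_{n,h+1})$ and compute
$$\Lambda_h=I+\sum_{n\in[M]}\sum_{j=2}^{t_0}z^j_{n,h}z^{j\top}_{n,h},\qquad \widehat w_h=\Lambda_h^{-1}\sum_{n\in[M]}\sum_{j=2}^{t_0}z^j_{n,h}(Y^j_n-Y^{j-1}_n).$$
2. From its own data, with $\psi^j_h=(\phi^j_{m,h},1)$ and $\Sigma_h=I+\sum_{j\le t-2}\psi^j_h\psi^{j\top}_h$, compute
$$\widehat\ell_h=(\psi^{t-2}_h)^\top\Sigma_h^{-1}\sum_{j\le t-2}\psi^j_hY^j_m+\beta\|\psi_h^{t-2}\|_{\Sigma_h^{-1}}.$$
3. With $\sigma_h(x,a)=\beta\|\phi(x,a)-\phi^{t-2}_{m,h}\|_{\Lambda_h^{-1}}$, set
$$\widetilde Q_h(x,a)=\widehat\ell_h+(\phi(x,a)-\phi^{t-2}_{m,h})^\top\widehat w_h+\sigma_h(x,a).$$
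Let $Q_h$ be $\widetilde Q_h$ clipped to $[0,2H]$, and let $V_h=\max_aQ_h(\cdot,a)$.

The agent then acts greedily with respect to $Q$.

The local estimate $\widehat\ell_h$ gains nothing from cooperation. Its error is the same for all states and actions, however, and it cancels in the regret.

**Theorem 1 (Fixed Contexts).** Under Assumption 1, run Algorithm 1 with $\beta=C_\beta dH\sqrt\iota$ for a large absolute constant $C_\beta$. Its running time is polynomial in $d,H,M,T,|\mathcal A|$. With probability at least $1-\delta$, it uses at most $24dH\iota$ rounds and
$$\mathfrak R(T)\lesssim d^{3/2}H^2\sqrt{MT}\,\iota^{3/2}+d^3H^3M\iota^2.$$

### 3.4 Changing Hidden Contexts

Call episodes $2j-1$ and $2j$ a *block*. We take $T$ even, since an extra episode costs at most $MH$.

**Assumption 2.** Before each block, the environment chooses one context and two initial states for each agent. These may depend arbitrarily on all earlier blocks.

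This assumption is weaker than Assumption 1.

A *hypothesis* is an element $w\in\mathcal B^H$. It determines a greedy policy $\pi^w$, with ties broken in a fixed order, and the values and gaps
$$V^w_h(x)=\max_a\phi(x,a)^\top w_h,\qquad V^w_{H+1}=0,\qquad \Delta^w_h(x,a)=V^w_h(x)-\phi(x,a)^\top w_h\ge0.$$
For a trajectory $\tau=(x_h,a_h,r_h)_{h\le H}$, write $\phi_h(\tau)=\phi(x_h,a_h)$. Its total gap and Bellman residuals under $w$ are
$$G^w(\tau)=\sum_h\Delta^w_h(x_h,a_h),\qquad \mathcal E^w_h(\tau)=r_h+V^w_{h+1}(x_{h+1})-\phi_h(\tau)^\top w_h.$$

Each agent produces one *pair* of trajectories per block. Number the pairs $(\tau_i,\tau_i')$ by block and then by agent, for $i=1,\dots,N$ with $N=MT/2$. Define
$$z_{i,h}=\phi_h(\tau_i)-\phi_h(\tau'_i),\qquad y_{i,h}(w)=\mathcal E^w_h(\tau_i)-\mathcal E^w_h(\tau'_i),$$
$$g_i(w)=\min\{H,G^w(\tau_i)\}+\min\{H,G^w(\tau'_i)\}.$$
Let $\mathcal N\subseteq\mathcal B$ be a minimal $\epsilon$-net with $\epsilon=1/(MT)$, and let $\mathcal W=\mathcal N^H$. The volume bound gives $\log|\mathcal N|\le d\log(1+2H\sqrt d/\epsilon)\le d\iota$.

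**Algorithm 2 (Paired Elimination).** A period is one block. Start with the shared set $\mathcal C=\mathcal W$ and with $F_m\equiv0$ for each agent. For its pair $i$, agent $m$ does the following.

1. Let $p_i(w)\propto2^{F_m(w)/(2H)}$ on $\mathcal C$. Draw $v,v'$ independently from $p_i$. Play $\pi^v$ in the first episode and $\pi^{v'}$ in the second.
2. Add $g_i(w)$ to $F_m(w)$ for every $w$.
3. Put $s_{i,h}=\|z_{i,h}\|_{\bar\Lambda_h^{-1}}$ and $u_{i,h}=z_{i,h}/s_{i,h}$, with $u_{i,h}=0$ if $z_{i,h}=0$. Apply rule (2) to the increments $u_{i,h}z_{i,h}^\top$, whose scores are $s_{i,h}$.

Write $\Lambda_{n,h}=I+\sum_{i\le n}u_{i,h}z_{i,h}^\top$. In a round held when $n$ pairs are complete, keep in $\mathcal C$ only those $w$ that satisfy, for all $h$,
$$\Big\|\sum_{i\le n}u_{i,h}\,y_{i,h}(w)\Big\|_{\Lambda_{n,h}^{-1}}\le4\sqrt{\iota\sum_{i\le n}y_{i,h}(w)^2}+20H\iota.\tag{3}$$
If no hypothesis would remain, leave $\mathcal C$ unchanged.

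Step 2 drives exploration: a hypothesis gains weight when it regards the agent's past actions as mistakes. These weights are local and need no communication.

**Theorem 2 (Changing Contexts).** Under Assumption 2, with probability at least $1-\delta$, Algorithm 2 uses at most $24dH\iota$ rounds and
$$\mathfrak R(T)\lesssim d\sqrt{H^3MT}\,\iota^{5/2}+dH^2M\iota+d^3H^3\iota^5.$$

**Remark 1 (Regret Optimality).** Zhou et al. (2021) prove the following for $d$ and $H$ above absolute constants and all sufficiently large $K$. Every single-agent algorithm has expected regret $\Omega(d\sqrt{H^3K})$ over $K$ episodes on some $d$-dimensional linear MDP. One learner with $MT$ episodes can simulate the whole group. Theorem 2 is therefore optimal up to logarithms for large $T$, even among algorithms that observe the contexts and communicate freely. Its first term dominates, up to logarithms, once $T\ge HM$ and $MT\ge d^4H^3$.

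**Remark 2 (Comparison with Observed Contexts).** With communication threshold $S\ge1$, the full bound in Theorem 3 of Dubey and Pentland is
$$\widetilde O\Big((d+k)H^2\big(M(d+\chi)\sqrt S+\sqrt{(d+\chi)MT}\big)\Big).$$
Its first term is at least $dH^2M$. It is below the trivial bound $HMT$ only if $MT\ge d^3H^2$, and then its second term is at least $d^3H^3$. So Theorem 2 is never worse, up to logarithms, wherever that bound is nontrivial. The leading term improves by the factor $(1+k/d)\sqrt{(d+\chi)H}$. When $k=\chi=M\ge d$, its dependence on the number of agents falls from $M^2$ to $\sqrt M$.

**Remark 3 (Scope).** Algorithm 2 takes time exponential in $dH$. The second initial state of a block may not react to the first episode of that block, whereas the usual LSVI-UCB analysis permits fully adaptive initial states. Like Dubey and Pentland, we count rounds and do not limit message size.

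## 4 Conclusion

Additive heterogeneity leaves the leading minimax regret of parallel linear MDPs unchanged, up to logarithms, even when it is hidden and changes after every second episode. We leave two questions open. One is whether the rate of Theorem 2 can be attained in polynomial time. The other is whether it survives when contexts and initial states are chosen adaptively in every episode.

## Appendix A. Parallel MDP Proofs

### A.1 Proof of Proposition 1

Fix one context $c_0$ and let $w^\star_h=\mathcal T_hV^{\star,c_0}_{h+1}$. Since $0\le V^{\star,c_0}_{h+1}\le H-1$, we have $\|w^\star_h\|\le H\sqrt d$. By (1), $\operatorname{sp}(\phi^\top w_h^\star)=\operatorname{sp}(Q_h^{\star,c_0})\le H$.

Suppose $V^{\star,c}_{h+1}-V^{\star,c_0}_{h+1}$ is constant, as it is for $h=H$. Then (1) shows that $Q_h^{\star,c}-\phi^\top w_h^\star$ is constant. The same holds for $c_0$. Maximizing over actions shows that $V^{\star,c}_h-V^{\star,c_0}_h$ is constant, which completes the induction. ∎

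### A.2 Proof of Lemma 1

(a) For $Z\succeq0$ we have $\det(\Lambda+Z)/\det\Lambda\ge1+\operatorname{tr}(\Lambda^{-1}Z)$. Hence $\sum_e\log(1+s_{e,h})\le2d\iota$. Now use $\log(1+s)\ge(\log2)\min\{1,s\}$.

(b) Order the at most $MT$ request decisions by period and then by agent. Let $s_i$ be the total score used in decision $i$. For a fixed starting index $a$, the product
$$\prod_{i=a}^ne^{s_i}\,\mathbf 1\{\text{no request at }i\}$$
is a nonnegative martingale with mean one. By Ville's inequality, it ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. A union bound over $a$ gives failure probability at most $\delta/20$.

(c) Call an epoch *early* if its first request occurs while its running score, including that decision, is at most $1/2$. Decision $i$ is a request with probability at most $s_i$. So, given the past, each epoch is early with probability at most $1/2$.

By (a), at most $6dH\iota$ epochs have total score above $1/2$. If $n_0=\lceil24dH\iota\rceil$ rounds occur, at least $3n_0/4$ of the first $n_0$ epochs must be early. By the Azuma–Hoeffding inequality, this has probability at most $e^{-n_0/8}\le\delta/20$. ∎

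### A.3 Proof of Theorem 1 (Fixed Contexts)

For a given agent and episode, we omit the context from $r_h$, $\mathbb P_h$, $V^\star_h$ and $V^\pi_h$.

**Lemma 2.** With probability at least $1-\delta/2$, for all $m$, $h$ and $t\ge3$,
$$\|\widehat w_h-\mathcal T_hV_{h+1}\|_{\Lambda_h}\le\beta,\qquad o_h:=\widehat\ell_h-(r_h+\mathbb P_hV_{h+1})(x^{t-2}_{m,h},a^{t-2}_{m,h})\in\big[0,\,2\beta\|\psi^{t-2}_h\|_{\Sigma_h^{-1}}\big].$$

*Proof.* For $V:\mathcal S\to[0,2H]$, let $\eta^j_n(V)=V(x^j_{n,h+1})-\mathbb P^{c_n}_hV(x^j_{n,h},a^j_{n,h})$. By (1), the targets formed with $V$ satisfy
$$Y^j_n-Y^{j-1}_n=z^{j\top}_{n,h}\mathcal T_hV+\eta^j_n(V)-\eta^{j-1}_n(V),\qquad Y^j_m=\psi_h^{j\top}\big(\mathcal T_hV,\,b_h^{c_m}(V)\big)+\eta^j_m(V).$$
Both parameter vectors have norm $O(H\sqrt d)$. The two ridge errors, in the norms $\Lambda_h$ and $\Sigma_h$, are therefore at most $O(H\sqrt d)$ plus
$$\Big\|\sum_{n,j}z^j_{n,h}\big(\eta^j_n(V)-\eta_n^{j-1}(V)\big)\Big\|_{\Lambda_h^{-1}}\quad\text{and}\quad\Big\|\sum_j\psi_h^j\eta^j_m(V)\Big\|_{\Sigma_h^{-1}},\tag{4}$$
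respectively.

Fix $V$. Lemma 10 applies directly to the second sum. Split the first sum by the parity of $j$. The policies and initial states of episodes $j-1$ and $j$ are determined before episode $j-1$ begins. Given that history, the $2M$ trajectories of these episodes are independent.

Reveal them agent by agent, first showing both trajectories of an agent up to their step-$h$ actions. Then $z^j_{n,h}$ is predictable and $\eta^j_n(V)-\eta_n^{j-1}(V)$ is centered. So Lemma 10 applies to each parity class, whose Gram matrix is at most $\Lambda_h$. Thus both quantities in (4) are $O(H\sqrt{d\iota+L})$ at all times, except with probability $3e^{-L}$.

Every value function computed by the algorithm has the form
$$x\mapsto\max_a\operatorname{clip}_{[0,2H]}\big(b+\phi(x,a)^\top w+\|A\phi(x,a)-v\|\big).$$
This expression is 1-Lipschitz in each of $b,w,A,v$. These parameters have norm $(\beta dHMT)^{O(1)}$, because the targets lie in $[0,3H]$ and $\Lambda_h,\Sigma_h\succeq I$. The class therefore has a $1/(MT)$-cover in the supremum norm of log-size $O(d^2(\iota+\log\beta))$. Moving to the nearest element of the cover changes (4) by $O(1)$.

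A union bound over the cover, $m$ and $h$ bounds both ridge errors by $O(dH\sqrt{\iota+\log C_\beta})$. This is at most $\beta$ when $C_\beta$ is large. The claim about $o_h$ follows by Cauchy–Schwarz. ∎

*Proof of Theorem 1.* Each agent solves $2H$ ridge regressions per episode on at most $MT$ samples, which gives the running time. The log-determinants are at most $d\log(1+4MT)\le d\iota$, so Lemma 1 applies. Work on the events of Lemmas 1 and 2.

Call $(m,t)$, with $t\ge3$, *calibrated* if $2\beta\sum_h\|\psi_h^{t-2}\|_{\Sigma_h^{-1}}\le H$. Otherwise $\sum_h\|\psi_h^{t-2}\|^2_{\Sigma_h^{-1}}>H/(4\beta^2)$. The matrix $\Sigma_h$ includes $\psi^{t-2}_h$, so each squared norm is at most the corresponding increase of $\log\det\Sigma_h$. For each agent and step these increases total at most $2d\iota$. Each agent thus has at most $8d\iota\beta^2$ uncalibrated episodes. Together with episodes 1 and 2, they cost the group $O(d^3H^3M\iota^2)$.

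Consider a calibrated episode, and let $O_h=\sum_{j\ge h}o_j\in[0,H]$. Lemma 2 and (1) give
$$0\le\widetilde Q_h-(r_h+\mathbb P_hV_{h+1})-o_h\le2\sigma_h.$$
In particular $\widetilde Q_h\ge0$, so $Q_h\le\widetilde Q_h$. Since $Q_h^\star+O_h\le2H$, backward induction gives $Q_h\ge Q^\star_h+O_h$.

Along the trajectory of the greedy policy $\pi$, put $D_h=V_h(x_h)-O_h-V_h^\pi(x_h)$. Then $D_h\in[0,2H]$ and
$$D_h\le2\sigma_h(x_h,a_h)+\mathbb E[D_{h+1}\mid x_h].$$
The regret of the episode is at most $D_1$. By Lemma 11, this is at most four times the conditional mean of
$$X^t_m=\min\Big\{H,\sum_h\sigma_h(x_h,a_h)\Big\}.$$
By Lemma 8, these conditional means sum to at most $4\sum_{m,t}X^t_m+5H\iota$, except with probability $\delta/10$.

If periods $t-1$ and $t$ are both quiet, their scores were computed with the matrix $\Lambda_h$ used in episode $t$. Hence
$$\sigma_h(x_h,a_h)=\beta\|z^t_{m,h}+z^{t-1}_{m,h}\|_{\Lambda_h^{-1}}\le\beta\Big(\sqrt{s^t_{m,h}}+\sqrt{s^{t-1}_{m,h}}\Big).$$
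By Lemma 1(a) and (b), the quiet step-$h$ scores total at most $\sum_e\min\{\iota,s_{e,h}\}\le3d\iota^2$. By (c), at most $48dH\iota$ other values of $t$ remain. Cauchy–Schwarz now gives
$$\sum_{m,t}X^t_m\le2\beta H\iota\sqrt{3dMT}+48dH^2M\iota,$$
and the theorem follows. ∎

### A.4 Proof of Theorem 2 (Changing Contexts)

We bound the regret by the total width of the confidence sets. The same total controls the noise of every surviving hypothesis, which yields an inequality that can be solved for it.

Let $\mathcal F_{i-1}$ contain the draws, trajectories and request decisions of pairs $1,\dots,i-1$, and the environment's choices up to the block of pair $i$. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{i-1}]$. Given $\mathcal F_{i-1}$, the two halves $(v,\tau_i)$ and $(v',\tau_i')$ are independent and share one context.

Let $\mathcal G_{i,h}$ add to $\mathcal F_{i-1}$ both draws and both trajectories up to their step-$h$ actions. Then $z_{i,h}$, $u_{i,h}$ and $\Lambda_{i,h}$ are $\mathcal G_{i,h}$-measurable. Since $\Lambda_{i,h}$ dominates the matrix $\bar\Lambda_h$ used for pair $i$, we have $\|u_{i,h}\|_{\Lambda_{i,h}^{-1}}\le1$.

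For $w\in\mathcal B^H$, define $e_h(w)=\mathcal T_hV^w_{h+1}-w_h$. By (1),
$$y_{i,h}(w)=z_{i,h}^\top e_h(w)+\varepsilon_{i,h}(w),\qquad\mathbb E[\varepsilon_{i,h}(w)\mid\mathcal G_{i,h}]=0.\tag{5}$$
Here $\varepsilon_{i,h}(w)$ is the difference, between the two trajectories, of $V^w_{h+1}(x_{h+1})-\mathbb P^c_hV^w_{h+1}(x_h,a_h)$. It depends on $w$ only through $w_{h+1}$. The definition of $\mathcal B$ and (1) give
$$|\varepsilon_{i,h}(w)|\le2H,\qquad|z_{i,h}^\top e_h(w)|\le3H,\qquad\|e_h(w)\|\le3dH.\tag{6}$$

By Proposition 1, $V^{w^\star}_h-V^{\star,c}_h$ is constant and $\Delta_h^{w^\star}=V_h^{\star,c}-Q_h^{\star,c}$ for every $c$. By (1), $\phi^\top e_h(w^\star)$ is then constant, so $z_{i,h}^\top e_h(w^\star)=0$.

Let $\mathcal C_i$ be the set used for pair $i$. These sets decrease with $i$. Let $R_i$ be the regret of the two episodes of pair $i$, and define
$$A_i=\mathbb E_{w\sim p_i}g_i(w),\qquad\omega_{i,h}=\max_{w\in\mathcal C_i}|z_{i,h}^\top e_h(w)|,\qquad\eta_{i,h}(w)=\varepsilon_{i,h}(w)-\varepsilon_{i,h}(w^\star),$$
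$$\Xi_h=\sum_{i\le N}\varepsilon_{i,h}(w^\star)^2,\qquad\Gamma=\sum_{i\le N}\sum_h\omega_{i,h}+dH^2M\iota.$$

**Lemma 3 (Local weights).** For every $n\le N$ and $w\in\mathcal C_n$,
$$\sum_{i\le n}g_i(w)\le3dH^2M\iota+2\sum_{i\le n}A_i.$$

*Proof.* Fix an agent $m$ and consider the potential $\sum_{w'\in\mathcal C}2^{F_m(w')/(2H)}$. It starts at $|\mathcal W|\le e^{dH\iota}$, and eliminations only reduce it. Since $2^y\le1+y$ on $[0,1]$, the update for pair $i$ multiplies it by at most $1+A_i/(2H)$.

The potential is at least the term of $w$ while $w$ survives. Taking logarithms gives
$$(\log2)\sum g_i(w)\le2dH^2\iota+\sum A_i,$$
where both sums run over this agent's pairs up to $n$. Sum over the agents. ∎

**Lemma 4 (Symmetry).** $\mathbb E_iA_i\le4\,\mathbb E_i\sum_h\omega_{i,h}$.

*Proof.* Condition on $\mathcal F_{i-1}$. Let $c$ be the context and $x_1$ the first initial state. Write $\mathbb E^v$ for the expectation over a trajectory of $\pi^v$ from $x_1$. Let $J(v)$ be its expected return and $\bar\phi_h(v)=\mathbb E^v\phi_h(\tau)$.

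For every trajectory, telescoping gives $G^w(\tau)=V^w_1(x_1)-\sum_hr_h+\sum_h\mathcal E^w_h(\tau)$. By (1),
$$\mathbb E^vG^w=V_1^w(x_1)-J(v)+\sum_h\big[\bar\phi_h(v)^\top e_h(w)+b^c_h(V^w_{h+1})\big].$$
The left side is zero when $v=w$. Subtracting that case removes the terms $b^c_h$:
$$\mathbb E^vG^w=J(w)-J(v)+\sum_h\big(\bar\phi_h(v)-\bar\phi_h(w)\big)^\top e_h(w).$$
Average over independent $v,w\sim p_i$. The returns cancel.

Let $|z|_h=\max_{w'\in\mathcal C_i}|z^\top e_h(w')|$, which is a seminorm, and let $\bar\phi_h'=\mathbb E_i\phi_h(\tau'_i)$. Then
$$\mathbb E_{v,w}\mathbb E^vG^w\le\sum_h\mathbb E_{v,w}|\bar\phi_h(v)-\bar\phi_h(w)|_h\le2\sum_h\mathbb E_v|\bar\phi_h(v)-\bar\phi'_h|_h\le2\sum_h\mathbb E_i|z_{i,h}|_h.$$
The last step is Jensen's inequality, because independence of the two halves gives $\mathbb E_i[z_{i,h}\mid v]=\bar\phi_h(v)-\bar\phi'_h$. The same argument applies to the second episode. Adding the two bounds and using $|z_{i,h}|_h=\omega_{i,h}$ proves the lemma. ∎

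**Lemma 5 (Moment bounds).** For every $i$, $h$ and fixed $w\in\mathcal W$:

- (a) $\mathbb E_iR_i\le2\,\mathbb E_ig_i(w^\star)$.
- (b) $\mathbb E_i\sum_j\varepsilon_{i,j}(w^\star)^2\le4H^2$.
- (c) $\mathbb E_i\eta_{i,h}(w)^2\le4H\,\mathbb E_iU_i(w)$, where
$$U_i(w)=\min\Big\{2H,\ \sum_j|z_{i,j}^\top e_j(w)|+2g_i(w)+2g_i(w^\star)\Big\}.$$

*Proof.* Condition on $\mathcal F_{i-1}$ and on both draws.

(a) In an episode with policy $\pi$, the process $D_h=(V_h^{\star,c}-V_h^{\pi,c})(x_h)$ lies in $[0,H]$. It satisfies $D_h=\Delta_h^{w^\star}(x_h,a_h)+\mathbb E[D_{h+1}\mid\mathcal G_{i,h}]$. Apply Lemma 11 to each episode.

(b) For one trajectory, put $X_h=V_h^{\star,c}(x_h)$ and $P_h=\mathbb E[X_{h+1}\mid\mathcal G_{i,h}]$. Then $0\le P_h\le X_h\le H$ and $X_{H+1}=0$, so
$$\mathbb E\sum_h(X_{h+1}-P_h)^2\le\mathbb E\sum_h(X_h^2-P_h^2)\le2H\,\mathbb E\sum_h(X_h-P_h)=2HX_1\le2H^2.$$
The noises of the two trajectories are independent and centered, so their second moments add.

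(c) Let $f_j=V_j^w-V_j^{w^\star}$ and $D_j=f_j(x_j)-f_j(x'_j)$, where primes refer to $\tau_i'$. Then $|D_j|\le2H$ and $D_{H+1}=0$. Moreover $\eta_{i,h}(w)=D_{h+1}-\mathbb E[D_{h+1}\mid\mathcal G_{i,h}]$, so
$$\mathbb E\,\eta_{i,h}(w)^2\le2H\,\mathbb E|D_{h+1}|.$$
By the definition of the residuals,
$$y_{i,j}(w)-y_{i,j}(w^\star)=D_{j+1}-D_j+(\Delta_j^w-\Delta_j^{w^\star})(x_j,a_j)-(\Delta_j^w-\Delta_j^{w^\star})(x_j',a_j').$$
Given $\mathcal G_{i,j}$, the left side has mean $z_{i,j}^\top e_j(w)$. Hence $|D_j|\le q_j+\mathbb E[\,|D_{j+1}|\mid\mathcal G_{i,j}]$, where $q_j$ is $|z_{i,j}^\top e_j(w)|$ plus the four gaps in the display.

Lemma 11 gives $\mathbb E|D_{h+1}|\le2\,\mathbb E\min\{2H,\sum_jq_j\}$. This minimum is at most $U_i(w)$, because truncation is subadditive and $\min\{2H,G\}\le2\min\{H,G\}$. ∎

**The good event.** First we verify the hypothesis of Lemma 1. Since $s_{i,h}\ge\|z_{i,h}\|/\|\Lambda_{i-1,h}\|^{1/2}$ and $\|z_{i,h}\|\le2$, the $i$-th increment has operator norm at most $2\|\Lambda_{i-1,h}\|^{1/2}$. By induction $\|\Lambda_{i,h}\|\le(i+1)^2$, so $\log\det\Lambda_{N,h}\le2d\iota$.

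Next apply Lemma 9 with the filtration $\mathcal H_{i-1}=\mathcal G_{i,h}$. Use $(B,L)=(2H,\iota)$ for $\varepsilon_{i,h}(w^\star)$. Use $(B,L)=(4H,2d\iota)$ for $\eta_{i,h}(w)$, which takes at most $|\mathcal N|$ forms for each $h$. With probability at least $1-\delta/10$, for all $n$, $h$ and $w\in\mathcal W$,
$$\Big\|\sum_{i\le n}u_{i,h}\varepsilon_{i,h}(w^\star)\Big\|_{\Lambda_{n,h}^{-1}}\le4\sqrt{\iota\sum_{i\le n}\varepsilon_{i,h}(w^\star)^2}+8H\iota,\tag{7}$$
$$\Big\|\sum_{i\le n}u_{i,h}\eta_{i,h}(w)\Big\|_{\Lambda_{n,h}^{-1}}\lesssim\sqrt{d\iota\sum_{i\le n}\eta_{i,h}(w)^2}+dH\iota.\tag{8}$$

Finally apply Lemma 8. For Lemmas 4, 5(a) and 5(b), take $L=\iota$ and $B=12H^2$, $4H$ and $4H^3$, respectively. For Lemma 5(c), take $L=2dH\iota$ and $B=16H^2$, with a union bound over $h$ and $\mathcal W$. With probability at least $1-2\delta/5$,
$$\sum_iA_i\lesssim\Gamma,\qquad\mathfrak R(T)\lesssim\sum_ig_i(w^\star)+H\iota,\qquad\sum_h\Xi_h\lesssim H^2N+H^3\iota,\tag{9}$$
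$$\sum_{i\le n}\eta_{i,h}(w)^2\lesssim H\sum_{i\le n}U_i(w)+dH^3\iota\quad\text{for all }n,\ h,\ w\in\mathcal W.\tag{10}$$
From now on assume (7)–(10) and the conclusions of Lemma 1. Together they hold with probability at least $1-\delta$.

**Lemma 6 (Survival).** Let $w^\circ\in\mathcal W$ satisfy $\|w^\circ_h-w_h^\star\|\le\epsilon$ for all $h$. Then $w^\circ$ passes every test (3), and $\sum_{i\le N}g_i(w^\star)\lesssim\Gamma$.

*Proof.* We have $y_{i,h}(w^\star)=\varepsilon_{i,h}(w^\star)$ and $|y_{i,h}(w^\circ)-y_{i,h}(w^\star)|\le4\epsilon$. By (7), the left side of (3) at $w^\circ$ is at most
$$4\sqrt{\iota\sum_{i\le n}y_{i,h}(w^\circ)^2}+16\epsilon\sqrt{\iota N}+8H\iota+4\epsilon N.$$
Since $\epsilon N=1/2$, the last three terms total at most $18H\iota$. So $w^\circ$ always passes.

Also $g_i(w^\star)\le g_i(w^\circ)+4H\epsilon$. Lemma 3 and (9) give the second claim. ∎

**Lemma 7 (Confidence radius).** There is an absolute constant $C$ such that, for all $i$ and $h$,
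$$\omega_{i,h}\le\min\{3H,\rho_hs_{i,h}\},\qquad\text{where }\rho_h=C\big(\sqrt{\iota\,\Xi_h}+\sqrt{d\iota H\Gamma}\big).$$

*Proof.* The bound $3H$ is in (6). Fix $w\in\mathcal C_i$. Let $n$ be the number of pairs complete at the latest round before pair $i$, so that $\bar\Lambda_h=\Lambda_{n,h}$. By Cauchy–Schwarz, it suffices to show $\|e_h(w)\|_{\Lambda_{n,h}}\le\rho_h$.

The definition of $\Gamma$ gives $dH\iota\le\sqrt{d\iota H\Gamma}$. If there has been no round, the claim follows from (6). Otherwise $w$ passed the test at $n$, because Lemma 6 rules out the case in which no hypothesis passes.

Since $w\in\mathcal C_j$ for all $j\le n$, the definition of $\Gamma$, Lemma 3 and (9) give
$$\sum_{j\le n}\sum_{h'}|z_{j,h'}^\top e_{h'}(w)|\le\Gamma,\qquad\sum_{j\le n}g_j(w)\lesssim\Gamma.$$
With Lemma 6, this yields $\sum_{j\le n}U_j(w)\lesssim\Gamma$. Then (10), followed by (5) and (6), gives
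$$\sum_{j\le n}\eta_{j,h}(w)^2\lesssim H\Gamma,\qquad\sum_{j\le n}y_{j,h}(w)^2\lesssim\Xi_h+H\Gamma.\tag{11}$$

Multiply (5) by $u_{j,h}$ and sum over $j$:
$$\Lambda_{n,h}e_h(w)=e_h(w)+\sum_{j\le n}u_{j,h}y_{j,h}(w)-\sum_{j\le n}u_{j,h}\varepsilon_{j,h}(w^\star)-\sum_{j\le n}u_{j,h}\eta_{j,h}(w).$$
Take the $\Lambda_{n,h}^{-1}$-norm. The four terms are bounded by (6), (3), (7) and (8), respectively. Substituting (11) gives
$$\|e_h(w)\|_{\Lambda_{n,h}}\lesssim\sqrt{\iota\,\Xi_h}+\sqrt{d\iota H\Gamma}+dH\iota,$$
as required. ∎

*Proof of Theorem 2.* The number of rounds is bounded by Lemma 1(c).

Fix a step $h$ and an epoch $e$. If $s_{e,h}\le1$, Lemma 7 gives $\sum_{i\in e}\omega_{i,h}\le\rho_hs_{e,h}$. Otherwise the quiet blocks contribute at most $\rho_h\iota$ by Lemma 1(b). At most one block of the epoch is not quiet, and it contributes at most $3HM$. In both cases,
$$\sum_{i\in e}\omega_{i,h}\le(\iota\rho_h+3HM)\min\{1,s_{e,h}\}.$$

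Sum over epochs using Lemma 1(a), and then over steps:
$$\Gamma\lesssim d\iota^{5/2}\sum_h\sqrt{\Xi_h}+(dH)^{3/2}\iota^{5/2}\sqrt\Gamma+dH^2M\iota.$$
An inequality $\Gamma\le a+b\sqrt\Gamma$ implies $\Gamma\le2a+b^2$. By Cauchy–Schwarz and (9),
$$\sum_h\sqrt{\Xi_h}\lesssim\sqrt{H^3MT}+H^2\sqrt\iota.$$
Therefore
$$\Gamma\lesssim d\sqrt{H^3MT}\,\iota^{5/2}+dH^2M\iota+d^3H^3\iota^5.$$
Finally, $\mathfrak R(T)\lesssim\Gamma$ by (9) and Lemma 6. ∎

## Appendix B. Martingale Concentration Bounds

In this appendix, $(\mathcal H_i)$ is a filtration and $L\ge1$.

**Lemma 8.** Let $X_i,X_i'\in[0,B]$ be adapted, with conditional means $\bar X_i\le\bar X_i'$ given $\mathcal H_{i-1}$. With probability at least $1-2e^{-L}$, for all $n$,
$$\sum_{i\le n}X_i\le4\sum_{i\le n}X'_i+5BL.$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp(\sum_i(X_i-2\bar X_i)/B)$ and $\exp(\sum_i(\bar X'_i/2-X_i')/B)$ are supermartingales. Ville's inequality gives $\sum X_i\le2\sum\bar X_i+BL$ and $\sum\bar X_i'\le2\sum X_i'+2BL$ for all $n$. Combine the two. ∎

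The next lemma is a variant of the self-normalized Bernstein inequality of Zhao et al. (2023). We prove it directly because our matrices are not Gram matrices of the vectors $u_i$.

**Lemma 9.** Let $u_i$ and $\Lambda_i$ be $\mathcal H_{i-1}$-measurable, with $I\preceq\Lambda_1\preceq\Lambda_2\preceq\cdots$ and $\|u_i\|_{\Lambda_i^{-1}}\le1$. Let $\varepsilon_i$ be martingale differences with $|\varepsilon_i|\le B$. With probability at least $1-Ne^{-L}$, for all $n\le N$,
$$\Big\|\sum_{i\le n}u_i\varepsilon_i\Big\|_{\Lambda_n^{-1}}\le4\sqrt{L\sum_{i\le n}\varepsilon_i^2}+4BL.$$

*Proof.* Put $S_n=\sum_{i\le n}u_i\varepsilon_i$ and $v_n=\sum_{i\le n}\varepsilon_i^2$. Fix $0<\gamma\le1/(2B)$ and let $\Phi_n=(1+\gamma^2\|S_n\|^2_{\Lambda_n^{-1}})^{1/2}$, with $\Phi_0=1$. Since the matrices increase,
$$\Phi_n^2\le\Phi_{n-1}^2+2\gamma^2\varepsilon_nu_n^\top\Lambda_n^{-1}S_{n-1}+\gamma^2\varepsilon_n^2.$$
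Concavity of the square root and $\Phi_{n-1}\ge1$ give
$$\Phi_n\le\Phi_{n-1}+\gamma a_n\varepsilon_n+\tfrac12\gamma^2\varepsilon_n^2,\qquad a_n=\gamma\,u_n^\top\Lambda_n^{-1}S_{n-1}/\Phi_{n-1}.$$

The coefficient $a_n$ is predictable and $|a_n|\le1$. Hence $\prod_i(1+\gamma a_i\varepsilon_i)$ is a nonnegative martingale, and it stays below $e^L$ with probability at least $1-e^{-L}$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, on that event $\sum_{i\le n}\gamma a_i\varepsilon_i\le L+\gamma^2v_n$. It follows that
$$\|S_n\|_{\Lambda_n^{-1}}\le\Phi_n/\gamma\le2L/\gamma+\tfrac32\gamma v_n.$$
Take a union bound over $\gamma=1/(2Bj)$ for $j\in[N]$. The choice $j=\max\{1,\lceil\sqrt{v_n/L}/(2B)\rceil\}$ is at most $N$ and gives the claim. ∎

**Lemma 10 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $x_i$ be predictable vectors, let $\eta_i$ be martingale differences with $|\eta_i|\le B$, and let $A_n=I+\sum_{i\le n}x_ix_i^\top$. With probability at least $1-e^{-L}$, for all $n$,
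$$\Big\|\sum_{i\le n}x_i\eta_i\Big\|_{A_n^{-1}}^2\le B^2(\log\det A_n+2L).$$

## Appendix C. Auxiliary Results

**Lemma 11 (Truncated recursion).** Let $D_h\in[0,B]$ and bounded $q_h\ge0$ be adapted to a filtration $(\mathcal G_h)$. Suppose $D_{H+1}=0$ and $D_h\le q_h+\mathbb E[D_{h+1}\mid\mathcal G_h]$ for $h\le H$. Then, for every $h$,
$$\mathbb ED_h\le2\,\mathbb E\min\Big\{B,\sum_{j=1}^Hq_j\Big\}.$$

*Proof.* The process $D_n+\sum_{j=h}^{n-1}q_j$, for $n\ge h$, is a submartingale. Let $\varsigma$ be the first $n\in[h,H]$ with $\sum_{j=h}^nq_j>B$, or $H+1$ if there is none. Optional stopping gives
$$\mathbb ED_h\le\mathbb E\sum_{j=h}^{\varsigma-1}q_j+\mathbb ED_\varsigma.$$
The stopped sum is at most $\min\{B,\sum_jq_j\}$. So is $D_\varsigma$, because $D_\varsigma\le B\,\mathbf 1\{\varsigma\le H\}$. ∎
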